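# A polynomial approach to optimal eigenvalue bounds on the bandwidth of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all but $j$ of the nontrivial Laplacian eigenvalues of a nonempty graph of order $n$ lie in a compact set $\Lambda\subset(0,\infty)$. Let $D$ be the least degree of a polynomial that equals $1$ at the origin and has modulus at most $1/2$ on $\Lambda$. The bandwidth is shown to exceed $n/(7(j+1)D)$. If edge weights of both signs are admitted, as they are in the projection technique of Helmberg, Mohar, Poljak and Rendl, this is best possible up to an absolute constant for every $\Lambda$ and $j$. For simple graphs it is best possible up to a factor depending only on $\varepsilon$, whenever $\Lambda$ is a finite union of intervals $[a,b]$ with $b\ge(1+\varepsilon)a$. For such sets the optimal bound has order $n\,g(0)/(j+1)$, where $g$ is the Green function of $\Lambda$.

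Keywords: bandwidth, Laplacian eigenvalues, residual polynomial, Jacobi matrix, Green function

Math. Subj. Class. (2020): 05C50, 05C78, 15A29, 41A50.

## 1 Introduction

Helmberg, Mohar, Poljak and Rendl [8] bounded the bandwidth $\sigma_\infty(G)$ of a graph from below by essentially $n\lambda_2/\lambda_n$, where $\lambda_2$ and $\lambda_n$ are the extreme nontrivial Laplacian eigenvalues; see also Haemers [7]. They also gave a convex optimization bound involving the whole spectrum [8, Theorem 9]. Later improvements, e.g. [5, 12], use semidefinite programs that depend on the graph itself. Here we ask how much can be deduced from the location of the eigenvalues, in particular from gaps in the spectrum.

For a nonempty compact set $\Lambda\subset(0,\infty)$ put

$$D=D(\Lambda):=\min\{\deg p:\ p(0)=1,\ |p|\le 1/2\text{ on }\Lambda\}.$$

Polynomials in the Laplacian are an established tool for bounding distances between vertex sets [2, 3, 4]. If all nontrivial eigenvalues lie in $\Lambda$, the inequality of van Dam and Haemers [4] already gives $\sigma_\infty(G)=\Omega(n/D)$. Our main contribution is the converse, together with an extension of both directions to $j$ exceptional eigenvalues of arbitrary size. We know of no earlier converse for general sets with gaps.

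The closest construction is due to Montanaro and Shao [11], who turn a dual solution of a polynomial approximation problem into a long tridiagonal matrix. We start from the same idea. Such a matrix, however, only certifies that two sets are far apart. For small bandwidth, *all* vertices must be distributed over about $D$ thin layers, and no eigenvalue may be created in a gap of $\Lambda$.

Section 2 collects the tools, and Section 3 proves the lower bound $n/(7(j+1)D)$. In Section 4 we show that, with real edge weights, this bound is optimal within a factor $140$ for every $\Lambda$ and $j$. Section 5 treats simple graphs. There the bound is shown to be optimal, within a factor depending only on $\varepsilon$, for finite unions of intervals $[a,b]$ with $b\ge(1+\varepsilon)a$. The number and position of the intervals are unrestricted. Section 6 gives examples, including one on which [8, Theorem 9] loses a factor of order at least $n^{1/3}$ under every choice of weights.

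## 2 Basic tools

Let $u$ be the all-ones vector. A *weighted Laplacian* is a real symmetric matrix $L$ with $Lu=0$, so weights of both signs are allowed. Its *nontrivial* eigenvalues are its $n-1$ eigenvalues on $u^\perp$. Write $\operatorname{bw}(M)=\max\{|r-s|:M_{rs}\ne0\}$.

As in [8], let $\mathcal O\cap\mathcal E$ be the group of orthogonal matrices fixing $u$. The projection technique replaces permutation matrices by this group. Thus the bandwidth lower bounds of [8] are really lower bounds on

$$\sigma^*(L):=\min\{\operatorname{bw}(X^tLX):X\in\mathcal O\cap\mathcal E\}.$$

This number depends only on the spectrum of $L$. If $L$ comes from a weighting of $G$, then $\sigma^*(L)\le\sigma_\infty(G)$.

Let $N$ be real symmetric, let $v$ be a real vector with $Nv=0$, and let $f$ be a complex vector. Writing $fv$ for the entrywise product, we have

$$(fv)^*N(fv)=-\frac12\sum_{r,s}N_{rs}v_rv_s|f_r-f_s|^2. \tag{1}$$

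**Lemma 1** *There is a finitely supported signed measure $\mu$ on $\Lambda$, of total variation $\|\mu\|\le2$, such that $\int p\,d\mu=p(0)$ whenever $\deg p<D$.*

*Proof.* Every such $p$ satisfies $|p(0)|\le2\max_\Lambda|p|$. By separation, $\frac12(1,0,\dots,0)$ lies in the convex hull of the vectors $\pm(1,x,\dots,x^{D-1})$, $x\in\Lambda$. □

We also need some standard facts on Jacobi matrices. Let $\rho$ be a probability measure with one atom at $0$ and $h$ atoms in $(0,\infty)$, and let $p_0,\dots,p_h$ be its orthonormal polynomials. Their zeros are positive, and we choose the signs so that $p_r(0)>0$. In this basis, multiplication by $x$ is a tridiagonal matrix $J$ with negative entries next to the diagonal. Its eigenvalues are the atoms of $\rho$, and its unit null vector $v$ has entries $v_r=\rho(\{0\})^{1/2}p_r(0)>0$. We put

$$S_r(\rho):=v_0^2+\dots+v_r^2=\rho(\{0\})\sum_{i\le r}p_i(0)^2, \tag{2}$$

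with $S_r(\rho)=1$ for $r>h$.

## 3 A lower bound on the bandwidth

**Theorem 2** *Let $L\neq0$ be a weighted Laplacian of order $n$. If all but at most $j$ of its nontrivial eigenvalues, counted with multiplicity, lie in $\Lambda$, then*

$$\sigma^*(L)>\frac{n}{7(j+1)D}.$$

The proof compares two vectors whose jumps differ only in sign, a device in the spirit of Forsythe and Straus [6].

*Proof.* We may assume that $\operatorname{bw}(L)=\sigma^*(L)$, which is at least $1$. Let $p$ attain $D$, and put $N=I-p(L)$ and $k=D\operatorname{bw}(L)$. Then $Nu=0$ and $\operatorname{bw}(N)\le k$. At most $j$ nontrivial eigenvalues of $N$ lie outside $[\frac12,\frac32]$.

Suppose that $n\ge7(j+1)k$. Cut $\{1,\dots,n\}$ into $7(j+1)$ consecutive blocks, all of size $k$ except the last, which may be larger. Given $c\in\mathbb R^{j+1}$, let $f$ and $f'$ be constant on blocks, with values

$$c_s(1,3,1,-1,-3,-1,0)\qquad\text{and}\qquad c_s(1,-1,1,-1,1,-1,0)$$

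on the $s$-th group of seven blocks. Both vectors are orthogonal to $u$. Their jumps between consecutive blocks have equal moduli, so $f^tNf=f'^tNf'$ by (1).

We require $f$ to be orthogonal to the nontrivial eigenvectors of $N$ with eigenvalue below $\frac12$, and $f'$ to those with eigenvalue above $\frac32$. These are at most $j$ linear conditions, so some unit vector $c$ satisfies them. Then

$$11k=\tfrac12\|f\|^2\le f^tNf=f'^tNf'\le\tfrac32\|f'\|^2=9k,$$

a contradiction. □

## 4 The limit of the projection technique

The inequality $\sigma^*(L)\le 20n/D$ is trivial for $D\le20$. The next theorem gives it for larger $D$.

**Theorem 3** *Suppose that $D=D(\Lambda)>20$, and let $m=\lfloor D/5\rfloor$. There is a finite set $\Lambda_0\subseteq\Lambda$ with the following property. If $L$ is a weighted Laplacian of order $n\ge3m^2$, and each point of $\Lambda_0$ is an eigenvalue of $L$ of multiplicity at least $m-1$, then*

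$$\sigma^*(L)\le 20n/D.$$

The main step is to show that measures on $\Lambda$ can imitate the eigenvalues of a path. Let $\theta_k=\pi k/m$. The Laplacian $P$ of the path on $m$ vertices has eigenvalues $2-2\cos\theta_k$, $0\le k<m$.

**Lemma 4** *Let $\nu_0$ be the unit mass at $0$. There are probability measures $\nu_1,\dots,\nu_{m-1}$ on $\Lambda$, each with at most $m+1$ atoms, with the following property. For every real polynomial $q$ of degree at most $m$ there is a polynomial $\hat q$ with $\deg\hat q\le\deg q$ and*

$$\int q\,d\nu_k=\hat q(2-2\cos\theta_k),\qquad 0\le k<m.$$

*Proof.* Take $\mu$ from Lemma 1, put $\rho=(\nu_0+|\mu|)/(1+\|\mu\|)$, and let $J$ and $v$ be as in Section 2. We claim that

$$v_0^2\ge\frac13,\qquad \sum_{r\ge D}v_r^2\ge\frac13. \tag{3}$$

The first inequality holds because $v_0^2=\rho(\{0\})$. For the second, consider the function equal to $1$ at the origin and to $-\operatorname{sgn}\mu(\{x\})$ at every other atom $x$. It is a unit vector of $L^2(\rho)$ orthogonal to $p_0,\dots,p_{D-1}$, and its inner product with $v$ is $\rho(\{0\})^{1/2}$. The Cauchy–Schwarz inequality gives the claim.

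For real $\theta$, $y\in\{1,\dots,m\}$ and $a\in\{0,1,2\}$, define vectors

$$f^{(a)}_r=\exp\big(\mathrm i\,\theta\min\{(r-2am)_+,\,y\}\big),\qquad f=f^{(0)}f^{(1)}f^{(2)}.$$

We define $\hat q$ by

$$\hat q(2-2\cos\theta):=\frac1m\sum_{y=1}^m (fv)^*q(J)(fv).$$

The phases of $f_r$ and $f_s$ differ by $\theta$ times an integer of modulus at most $|r-s|$. Since $q(J)$ is real symmetric with bandwidth at most $\deg q$, the right side is a cosine polynomial of degree at most $\deg q$. Hence $\hat q$ is well defined and $\deg\hat q\le\deg q$. The map $q\mapsto\hat q$ is linear, $\hat 1=1$, and $\hat q(0)=q(0)$.

We show that $\hat q(2-2\cos\theta_k)\ge0$ whenever $1\le k<m$, $\deg q\le m$ and $q\ge0$ on $\Lambda$. If $q(0)\ge0$, then $q(J)$ is positive semidefinite and there is nothing to prove. Otherwise normalize so that $q(0)=-1$, and put $N=q(J)+I$. Then $Nv=0$ and $N\succeq I-vv^t$.

The vector $f^{(a)}$ equals $1$ at $r=0$ and $e^{\mathrm i\theta y}$ for $r\ge D$. With $\kappa=\sum_r v_r^2f^{(a)}_r$, the inequalities (3) give

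$$(f^{(a)}v)^*N(f^{(a)}v)\ge\sum_rv_r^2|f^{(a)}_r-\kappa|^2\ge\frac16|1-e^{\mathrm i\theta y}|^2=\frac{1-\cos\theta y}{3}.$$

If $|r-s|\le m$, at most one of the three factors of $f$ takes different values at $r$ and $s$. By (1), the three quadratic forms therefore add up to $(fv)^*N(fv)$. Since $\|fv\|=1$, we obtain $(fv)^*q(J)(fv)\ge-\cos\theta y$. Consequently

$$\hat q(2-2\cos\theta_k)\ge-\frac1m\sum_{y=1}^m\cos\theta_ky=\frac{1-(-1)^k}{2m}\ge0.$$

By separation, the values of the functional $q\mapsto\hat q(2-2\cos\theta_k)$ at $x,\dots,x^m$ form a point in the convex hull of $\{(x,\dots,x^m):x\in\Lambda\}$. Carathéodory's theorem now provides $\nu_k$. □

*Proof of Theorem 3.* Let $\Lambda_0$ be the union of the supports of $\nu_1,\dots,\nu_{m-1}$. Choose orthonormal vectors $w_{k,x}$, for $1\le k<m$ and $x\in\Lambda_0$, with $Lw_{k,x}=xw_{k,x}$. Put

$$z_0=u/\sqrt n,\qquad z_k=\sum_x\nu_k(\{x\})^{1/2}w_{k,x}.$$

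Let $c_0,\dots,c_{m-1}$ be orthonormal eigenvectors of $P$, where $c_k$ belongs to $2-2\cos\theta_k$ and $c_0$ is positive. Define $y_a=\sum_kc_k(a)z_k$ for $1\le a\le m$. These vectors are orthonormal, and by Lemma 4

$$u=\sqrt{n/m}\,\sum_a y_a,\qquad y_a^tq(L)y_b=\hat q(P)_{ab}\quad(\deg q\le m). \tag{4}$$

In particular, $y_a\perp L^dy_b$ if $d<|a-b|$.

For $0\le a\le2m$, let $H_a$ be spanned by the vectors $L^dy_b$ with $b+d\le a$. Let $W_a=H_a\ominus H_{a-1}$. Then $\dim W_a\le m$, and $y_a\in W_a$ for $a\le m$. Each $\nu_k$ has at most $m+1$ atoms, so $H_{2m}$ is the $L$-invariant subspace generated by the $z_k$. Since $LH_a\subseteq H_{a+1}$ and $L$ is symmetric, $L$ is block tridiagonal with respect to the $W_a$. It remains so with respect to the folded spaces

$$U_a=W_a\oplus W_{2m+1-a},\qquad 1\le a\le m.$$

Put $n_a=\lfloor an/m\rfloor$. Distribute an orthonormal eigenbasis of $H_{2m}^\perp$ among the $U_a$ so that $\dim(U_1\oplus\dots\oplus U_a)=n_a+1$ for $1\le a<m$. This is possible because each required dimension of a space $U_a$ is at least $n/m-1\ge2m$. The matrix stays block tridiagonal. By (4), the projection of $u$ onto each $U_a$ has squared length $n/m$.

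For $a<m$, choose a unit vector $e_a\in U_a$ with $(u^te_a)^2=an/m-n_a$, and transfer its span from $U_a$ to $U_{a+1}$. Call the resulting spaces $U'_a$. Both the dimension of $U'_a$ and the squared length of the projection of $u$ onto it equal $n_a-n_{a-1}$. Hence $U_a'$ has an orthonormal basis whose members all have inner product $1$ with $u$.

Listed in order, these bases form the columns of a matrix $X\in\mathcal O\cap\mathcal E$. We have $LU'_a\perp U'_b$ for $|a-b|>2$, and therefore

$$\operatorname{bw}(X^tLX)\le\frac{3n}m\le\frac{15n}{D-4}\le\frac{20n}D.\qquad\square$$

**Corollary 5**

*(a) For every $\Lambda$ and $j$ there is a weighted Laplacian $L\ne0$, of some order $n$, with at most $j$ nontrivial eigenvalues outside $\Lambda$ and $\operatorname{bw}(L)\le20n/((j+1)D)$.*

*(b) Let $G$ be a connected graph of order $n\ge2$ with Laplacian $L$, and let $\Lambda$ be its set of nonzero eigenvalues. If each of them has multiplicity at least $D/5$, then*

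$$\frac n{7D}<\sigma^*(L)\le\frac{20n}D.$$

*Proof.* For $j=0$, apply Theorem 3, or the trivial bound if $D\le20$, to a matrix with suitable nontrivial eigenvalues in $\Lambda$. The direct sum of $j+1$ copies of the resulting band matrix proves (a) in general.

In (b) we have $|\Lambda|\ge D$, because a polynomial of degree $|\Lambda|$ can vanish on $\Lambda$. Thus $n>D^2/5\ge3m^2$, and Theorems 2 and 3 apply. □

## 5 Simple graphs of small bandwidth

The matrices of Section 4 may have negative edge weights, so graphs need a different construction. In this section $\Lambda$ has the form

$$\Lambda=[a_1,b_1]\cup\dots\cup[a_l,b_l],\qquad 0<a_1<b_1<\dots<a_l<b_l.$$

For $0<\varepsilon\le1$ we call $\Lambda$ *$\varepsilon$-thick* if $b_k\ge(1+\varepsilon)a_k$ for all $k$. Such sets describe eigenvalues known to a fixed relative accuracy. Let $g$ be the Green function of $\mathbb C\setminus\Lambda$ with pole at infinity. It vanishes on $\Lambda$, is positive and harmonic elsewhere, and equals $\log|z|+O(1)$ at infinity.

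Let $\gamma_j(\Lambda)$ be the infimum of $\sigma_\infty(G)/|V(G)|$ over all simple graphs $G$ with at least one edge such that, for some $d>0$, at most $j$ nontrivial Laplacian eigenvalues lie outside $d\Lambda$. Thus $\gamma_j(\Lambda)$ is the best constant in a bound $\sigma_\infty(G)\ge\gamma n$ for this class. The letter $C$ denotes absolute constants, not always the same.

**Theorem 6**

*(a) If $\Lambda$ is $\varepsilon$-thick, then*

$$\frac1{7(j+1)D}\le\gamma_j(\Lambda)\le\frac C\varepsilon\cdot\frac{g(0)}{j+1}\qquad\text{and}\qquad\log2\le D\,g(0)\le\log\frac C\varepsilon .$$

*Hence $(j+1)\gamma_j(\Lambda)$, $1/D$ and $g(0)$ agree up to factors depending only on $\varepsilon$.*

*(b) Without the thickness assumption, $\gamma_j(\Lambda)\le C/((j+1)D^{2/3})$.*

The proof rests on three lemmas. The first reduces the problem to choosing points $\alpha_1<\beta_1<\dots<\alpha_h<\beta_h$ in $\Lambda$. Because these points interlace, the equation

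$$\int\frac{d\rho(x)}{z-x}=\frac1z\prod_{i=1}^h\frac{z-\alpha_i}{z-\beta_i} \tag{5}$$

defines a probability measure $\rho$ with atoms $0,\beta_1,\dots,\beta_h$. Let $J$ be its Jacobi matrix. By Cramer's rule, the matrix $J'$ obtained by deleting row and column $0$ has eigenvalues $\alpha_1,\dots,\alpha_h$. This is the classical reconstruction from two spectra [9].

**Lemma 7** *If the points $\alpha_i,\beta_i$ lie in the interior of $\Lambda$ and $S_r(\rho)\le\delta(r+1)$ for all $r\ge0$, then $\gamma_0(\Lambda)\le12\delta$.*

*Proof.* Take a tree consisting of a root and $h$ legs of length $h$. Denote the leg vertices by $(i,s)$, where $1\le i\le h$ is the distance from the root and $h<s\le2h$ labels the leg. Define a symmetric matrix $M$ on this tree by placing $J_{00}$ at the root, a copy of $J'$ on each leg, and $J_{01}/\sqrt h$ on each edge at the root.

On vectors that agree on all legs, $M$ acts as $J$. On the orthogonal complement it acts as $h-1$ copies of $J'$. So $0$ is a simple eigenvalue of $M$, and every other eigenvalue is some $\alpha_i$ or $\beta_i$. The unit null vector $w$ equals $v_0$ at the root and $v_i/\sqrt h$ at $(i,s)$.

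We lay out the legs with different slopes. Give the root level $0$, and give $(i,s)$ level $\lceil is/(2h)\rceil$. Adjacent vertices differ in level by at most one. A vertex $(i,s)$ of level $q\ge1$ satisfies $q\le i\le2q-1$, and for each $i$ at most $\lceil2h/i\rceil\le3h/i$ values of $s$ give this level. Therefore

$$\sum_{x\text{ of level }q}w_x^2\le\frac3qS_{2q-1}(\rho)\le6\delta. \tag{6}$$

For level $0$ the sum is at most $\delta$.

The matrix $W=\beta_hI-M$ is entrywise nonnegative. For large $n$, replace each tree vertex $x$ by a class $V_x$ of size $w_x^2n+O(1)$, with $n$ vertices in total. Put $d=\sqrt n$. Join distinct vertices of $V_x$ and $V_y$, where $x=y$ is allowed, independently with probability $dW_{xy}/(nw_xw_y)$. Let $L$ be the Laplacian of the resulting simple graph. Listing its vertices by level, we see from (6) that its bandwidth is at most $12\delta n+O(1)$.

On vectors supported in one class $V_x$ with sum zero, $\mathbb EL/d$ acts as a scalar tending to $(Ww)_x/w_x=\beta_h$. On vectors constant on classes, its matrix in the basis of normalized indicators tends to $\beta_hI-W=M$.

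Finally we use the matrix Bernstein inequality [14]. It states that independent centred symmetric matrices $Y_e$ of order $n$, with $\|Y_e\|\le R$ and $\|\sum\mathbb EY_e^2\|\le S$, satisfy

$$\Pr\Big(\big\|\textstyle\sum Y_e\big\|\ge y\Big)\le2n\exp\Big(-\dfrac{y^2}{2S+2Ry/3}\Big).$$

For the centred edge Laplacians we may take $R=2$ and $S=2\|\mathbb EL\|=O(d)$. Hence $\|L-\mathbb EL\|=o(d)$ with probability tending to one. In that event each nontrivial eigenvalue of $L/d$ is within $o(1)$ of some $\alpha_i$ or $\beta_i$, and so lies in $\Lambda$ for large $n$. □

To choose the points we use the harmonic measure $\omega_z$ of $\Lambda$ seen from a real point $z\le0$. It is a probability measure on $\Lambda$ with two classical properties. First, by balayage [13, Section II.4],

$$\log|z-\zeta|\le g(z)+\int\log|x-\zeta|\,d\omega_z(x)\qquad(\zeta\in\mathbb C), \tag{7}$$

with equality for $\zeta\in\Lambda$. Second, its density is $\phi(x)/(x-z)$, where

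$$\phi(x)=\text{const}\cdot\frac{\prod_{k<l}|x-c_k|}{\prod_{k\le l}|(x-a_k)(x-b_k)|^{1/2}},\qquad b_k<c_k<a_{k+1}. \tag{8}$$

This is the formula for the equilibrium density of a union of intervals [15, §14], transported by the map $x\mapsto1/(x-z)$.

Divide an $\varepsilon$-thick set $\Lambda$ into *cells* $I=[x',x'']$ with $1+\varepsilon\le x''/x'\le(1+\varepsilon)^2$. Then $x''\le4x'$ and $x''\le2|I|/\varepsilon$, where $|\cdot|$ denotes Lebesgue measure. The next lemma is an elementary relative of the harmonic measure estimates for homogeneous sets in [10].

**Lemma 8** *Let $\Lambda$ be $\varepsilon$-thick. Let $F^2$ be a rational function whose finite poles lie in $\Lambda$, with $|F(\zeta)|=O(|\zeta|^k)$ at infinity for some integer $k$. Suppose that*

$$|\{x\in I:|F(x)|>y\}|\le A|I|/y$$

*for every cell $I$ and every $y>0$. Then $|F(z)|\le CAe^{kg(z)}$ for all $z\le0$.*

*Proof.* Let $x$ be an interior point of a cell $I=[x',x'']$. By (8), $\phi'/\phi$ is a sum of simple fractions with coefficients $1$ and $-\frac12$. List the poles on either side of $x$ in order of increasing distance. The partial sums of their coefficients lie in $[-\frac12,\frac12]$. Summation by parts gives

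$$\left|\frac{\phi'(x)}{\phi(x)}\right|\le\frac1{2(x-x')}+\frac1{2(x''-x)}.$$

Let $x_0$ be the midpoint of $I$, and let $\eta|I|$ be the distance from $x$ to the nearer endpoint. Integration yields $\eta^{1/2}\le\phi(x)/\phi(x_0)\le\eta^{-1/2}$. Since $x-z$ varies by a factor of at most $4$ on $I$, the density of $\omega_z$ at $x$ is at most $C\omega_z(I)\eta^{-1/2}/|I|$. Hence

$$\omega_z(T)\le C\,\omega_z(I)\,(|T|/|I|)^{1/2}$$

for every measurable $T\subseteq I$.

Summing over the cells gives $\omega_z\{|F|>y\}\le C(A/y)^{1/2}$, so $\int\log|F|\,d\omega_z\le\log A+C$. Applying (7) to the zeros and poles of $F^2$, we obtain

$$\log|F(z)|\le kg(z)+\int\log|F|\,d\omega_z,$$

which completes the proof. □

**Lemma 9** *If $\Lambda$ is $\varepsilon$-thick, there are interlacing interior points $\alpha_i,\beta_i$ of $\Lambda$ whose measure (5) satisfies $S_r\le C\varepsilon^{-1}g(0)(r+1)$ for all $r\ge0$.*

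*Proof.* Write $a=a_1$ and $b=b_l$. Let $\xi=\frac12$ on $\Lambda$ and $\xi=1$ on $[a,b]\setminus\Lambda$, and put

$$H(z)=\exp\int_a^b\frac{\xi(x)\,dx}{z-x}.$$

Then

$$H(z)^2=\Big(\frac{z-a}{z-b}\Big)^2\prod_{k=1}^l\frac{z-b_k}{z-a_k}.$$

Cut each component of $\Lambda$ into $N\ge2$ equal parts and mark the middle half of each part. Let $[\alpha_i,\beta_i]$ be the intervals between consecutive marked intervals, and let $\rho_N$ be given by (5). The indicator of $\bigcup_i[\alpha_i,\beta_i]$ converges weakly to $\xi$, so the product in (5) converges to $H$ off $[a,b]$.

Thus $\rho_N$ converges weakly to the probability measure $\rho$ with $\int d\rho(x)/(z-x)=H(z)/z$, and $\rho_N(\{0\})\to\rho(\{0\})=H(0)$. Since $H^2<0$ in the interior of $\Lambda$, Stieltjes inversion shows that $\rho$ has density $|H(x)|/(\pi x)$ there. Its orthonormal polynomials $p_i$ therefore exist in all degrees. With $S_r(\rho)$ defined by the last expression in (2), convergence of moments gives $S_r(\rho_N)\to S_r(\rho)$ for each $r$.

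The assertion is trivial when $(r+1)g(0)>1$. Only finitely many $r$ remain, so it suffices to prove it for $\rho$, assuming $(r+1)g(0)\le1$.

Let $K=\sum_{i\le r}p_i(0)p_i$. Then $\int K^2d\rho=K(0)$ and $S_r(\rho)=H(0)K(0)$. The zeros of the $p_i$ are positive, so $K(-s)\ge K(0)$ for $s\ge0$. On each cell,

$$\int_IK^2|H|\,dx\le\pi x''K(0)\le2\pi\varepsilon^{-1}K(0)\,|I|.$$

By Markov's inequality, Lemma 8 applies to $F=K^2H$ with $k=2r$ and $A=2\pi K(0)/\varepsilon$. Evaluating at $z=-s$ gives

$$S_r(\rho)\le\frac C\varepsilon\,e^{2rg(-s)}\,\frac{H(0)}{H(-s)}. \tag{9}$$

Choose $s\ge0$ so that $(1+s/a)^{-1/2}=(r+1)g(0)$. The function $w\mapsto g(a-w^2)$ is positive and harmonic in the right half-plane. Harnack's inequality therefore gives

$$g(-s)\le(1+s/a)^{1/2}g(0)=\frac1{r+1}.$$

Since $\xi\ge\frac12$, we also have

$$\frac{H(0)}{H(-s)}=\exp\Big(-\int_a^b\xi(x)\Big(\frac1x-\frac1{x+s}\Big)dx\Big)\le\Big(\frac{1+s/b}{1+s/a}\Big)^{1/2}.$$

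Comparison with the Green function of $[a,b]$ shows that

$$g(0)\ge\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\ge2\sqrt{a/b},$$

and hence $s\le b/4$. Substituting these estimates into (9) proves the lemma. □

*Proof of Theorem 6.* The lower bound on $\gamma_j$ follows from Theorem 2, since $D(d\Lambda)=D(\Lambda)$. Taking $j+1$ disjoint copies of a graph shows that $\gamma_j\le\gamma_0/(j+1)$. So the upper bound on $\gamma_j$ in (a) follows from Lemmas 7 and 9.

Applying (7) to the zeros of a polynomial attaining $D$ gives $Dg(0)\ge\log2$. The opposite estimate is a bound of Totik–Widom type, cf. [1], which we derive from Lemma 8. With $\mu$ from Lemma 1, let

$$F(z)=1-z\int\frac{d\mu(x)}{z-x}.$$

Then $F(0)=1$ and $F(z)=O(|z|^{-D})$ at infinity. Boole's identity says that the Cauchy transform of a finitely supported positive measure of mass $M$ exceeds $y$ in modulus on a real set of measure $2M/y$. Apply it to the positive and negative parts of $\mu$. For $y\ge2$ this gives

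$$|\{x\in I:|F(x)|>y\}|\le\frac{16x''}y\le\frac{32|I|}{\varepsilon y}.$$

The final bound is trivial for $y<2$. Lemma 8 now yields $1\le C\varepsilon^{-1}e^{-Dg(0)}$, which completes (a).

For (b) we may assume that $j=0$ and that $D$ is large. Put $h=\lceil D^{2/3}\rceil$ and $k=2h-1\le D/2$. Let $p$ maximize $p(0)$ among polynomials of degree at most $k$ with $|p|\le1$ on $\Lambda$, and write $p(0)=\cosh\psi$ with $\psi>0$. Composing the Chebyshev polynomial of degree $\lceil2/\psi\rceil$ with $p$ shows that $D\le k(2/\psi+1)$. Hence $\psi\le4k/D\le2$ and

$$p(0)-1\le\psi^2\le64h^2/D^2.$$

By the alternation theorem [1, Theorem 3.2], there are points $\alpha_1<\beta_1<\dots<\alpha_h<\beta_h$ in $\Lambda$ with $p(\alpha_i)=1$ and $p(\beta_i)=-1$. Let $\ell_i$ be the Lagrange basis polynomial of $\beta_i$ with respect to these $2h$ points. Then $\ell_i(0)<0$, and interpolating $p-1$ gives $p(0)-1=2\sum_i|\ell_i(0)|$.

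Write the right side of (5) as $A(z)/B(z)$ with $A$ and $B$ monic. Then $\rho(\{x\})=A(x)/B'(x)$ at each zero $x$ of $B$. Since $\sum_xq(x)/B'(x)=0$ for $\deg q<h$, the polynomial $p_h$ is proportional to $1/A$ on the atoms. So the numbers $\rho(\{x\})p_h(x)^2$, whose sum is $1$, are proportional to $1/(A(x)B'(x))$. The ratio of the value at $\beta_i$ to the value at $0$ is $|\ell_i(0)|$. Consequently

$$S_{h-1}(\rho)=1-v_h^2<\sum_i|\ell_i(0)|\le32h^2/D^2 .$$

The strict inequality survives a small displacement of the points into the interior of $\Lambda$. Lemma 7 then applies with $\delta=\max\{32h^2/D^2,\,1/h\}=O(D^{-2/3})$. □

## 6 Examples and comparison of the bounds

### 6.1 Two clusters of eigenvalues

Let $\Lambda=[1,2]\cup[\kappa,2\kappa]$ with $\kappa\ge4$. This set is $1$-thick. The polynomial

$$(1-x/2)\,(1-x/(2\kappa))^{\lceil\log_2(2\kappa)\rceil}$$

shows that $D=O(\log\kappa)$.

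Conversely, let $p$ attain $D$. Chebyshev's extremal inequality for $[\kappa,2\kappa]$ gives $|p|\le6^D/2$ on $[0,2\kappa]$. Markov's derivative inequality then gives $|p'|\le D^26^D/(2\kappa)$ there. Since $p(0)-p(1)\ge\frac12$, we get $D^26^D\ge\kappa$.

By Theorem 6, the optimal bound for simple graphs with nontrivial spectrum in a multiple of $\Lambda$ has order $n/\log\kappa$. When both clusters are occupied, $n\lambda_2/\lambda_n$ is at most $2n/\kappa$.

### 6.2 The bandwidth of a star

Theorem 9 of [8] concludes that $\sigma_\infty(G)>k$ if, for some weighting $L$ of $G$ and some symmetric $B$ with $B_{rs}=0$ for $|r-s|\le k$,

$$\Phi_B(L):=\max\{\operatorname{tr}LXBX^t:X\in\mathcal O\cap\mathcal E\}<0.$$

The star $K_{1,n-1}$ has nontrivial eigenvalues $1,\dots,1,n$, so Theorem 2 gives $\sigma^*>n/14$. The convex test falls well short of this.

**Proposition 10** *For $K_{1,n-1}$ with $n\ge3$, no choice of weights and of $B$ in [8, Theorem 9] gives a lower bound exceeding $4n^{2/3}+1$.*

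*Proof.* Let $m=\lceil2n^{2/3}\rceil$. Let $P$ now be the Laplacian of the path on $n$ vertices, with nontrivial eigenvalues $x_i=4\sin^2(\pi i/(2n))\ge4i^2/n^2$. The normalized Fejér kernel

$$F\big(4\sin^2(\theta/2)\big)=\frac{\sin^2(m\theta/2)}{m^2\sin^2(\theta/2)}$$

defines a polynomial $F$ of degree $m-1$. It satisfies $F(0)=1$ and $0\le F(x)\le\min\{1,4/(m^2x)\}$ on $(0,4]$.

Put $q(x)=1+(x/x_1-1)F(x)^2$. Then $q(0)=0$, $q(x_i)\ge1$, and

$$\sum_i(q(x_i)-1)\le\frac{n^2}{m^2}\sum_{i\ge1}\min\Big\{1,\frac{n^2}{m^2i^2}\Big\}\le\frac{2n^3}{m^3}\le n-1 .$$

Hence a multiple $M$ of $q(P)$ has trace $2(n-1)$ and all nontrivial eigenvalues at least $1$. These eigenvalues are majorized by $(1,\dots,1,n)$. So $M$ is a convex combination of conjugates, under $\mathcal O\cap\mathcal E$, of the unweighted star Laplacian $L_0$.

Let $L$ be any weighting of the star, with mean weight $c$. Averaging $L$ over the permutations of the leaves gives $cL_0$. The function $\Phi_B$ is convex and invariant under conjugation by $\mathcal O\cap\mathcal E$, and $\operatorname{bw}(M)\le2m-1$. For $k\ge2m-1$ we conclude that

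$$\Phi_B(L)\ge\Phi_B(cL_0)\ge\Phi_B(cM)\ge c\operatorname{tr}MB=0 .$$

The resulting lower bound is thus at most $2m-1\le4n^{2/3}+1$. □

### 6.3 Remaining questions

We have not determined whether $D^{2/3}$ can be replaced by $D$ in Theorem 6(b). That would remove the dependence on $\varepsilon$ for simple graphs. Also, our optimality results concern the location of the eigenvalues and the number of exceptions. Corollary 5(b) determines the order of $\sigma^*(L)$ for an individual spectrum only when the multiplicities are large, and the general case remains open.
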